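\documentclass{llncs}
\usepackage{latexsym,amssymb}
\newcommand{\Call}{\mbox{\sl Call}}
\newcommand{\rel}{\mbox{\sl rel}}
\begin{document}
\title{Order-acceptability and LD-termination\\ of definite programs:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
De Schreye and Serebrenik proved that a finite definite program
LD-terminates for a set of atomic queries exactly when it is
order-acceptable with respect to that set. We give a short,
self-contained proof. Both directions are read off from one elementary
fact: the LD-tree of a conjunction is the tree of its left part, with
trees of its right part attached at the success leaves.

Compared with the original proof, one direction no longer needs infinite
derivations and their directed subsequences. The other no longer needs
an ordering to be generated and then shown to be well-founded: it is
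enough to count nodes.
\end{abstract}

\section{Introduction}

Termination proofs for logic programs traditionally compare calls by
means of a level mapping into the natural numbers. De Schreye and
Serebrenik~\cite{DS} allowed an arbitrary well-founded quasi-ordering in
its place, which makes the orderings of term rewriting directly
applicable. Their main theorem (Theorem~1 of~\cite{DS}) says that, for a
finite definite program and any set of atomic queries, the resulting
condition of {\em order-acceptability} is equivalent to termination
under the selection rule of Prolog.

The proof appears in the report~\cite{CW291}, and it argues about
infinite derivations in both directions. To obtain termination, it
introduces descendants and directed subsequences, quotes a lemma of
Verschaetse~\cite{Verschaetse} to find an infinite directed subsequence,
and turns a tail of that subsequence into a descending chain. To obtain
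an ordering, it takes the transitive closure of the relation between a
call and the calls made by its clause bodies. It then splices
derivations together to see that this closure is irreflexive and
well-founded.

All of this can be avoided by looking at how an LD-tree is assembled
from smaller ones. A program from~\cite{DS} shows the idea.

\begin{example}
\label{ex:intro}
\begin{eqnarray*}
&& p(X) \leftarrow q(X,Y), p(Y).\\
&& q(a,b).
\end{eqnarray*}
The LD-tree of $p(X)$ has a single branch, with the four nodes
\[p(X)\qquad\quad q(X,Y),p(Y)\qquad\quad p(b)\qquad\quad q(b,Z),p(Z).\]
The second and third nodes are a copy of the tree of $q(X,Y)$, with an
instance of $p(Y)$ carried along. The third and fourth nodes are the
tree of $p(b)$. This can be read in two ways. The tree of $p(X)$ is
finite, because the two pieces are finite. And each piece is smaller
than the whole, because it misses the root.
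$\hfill\Box$\end{example}

The two readings become the two directions of the proof:
\begin{itemize}
\item given an ordering, induction along it shows that every call has a
finite tree;
\item given termination, the number of nodes in the tree of a call
provides the ordering.
\end{itemize}

The ingredients have a history. The decomposition of the tree is
folklore, counting nodes is a device of Apt and Pedreschi~\cite{AP}, and
Bossi, Cocco, Etalle and Rossi~\cite{BCER} use an induction of the same
shape for level mappings. What we add is that these suffice for the
whole theorem, with every step proved from the definition of an LD-tree.

Section~2 fixes the notation and Section~3 contains the proof.
Section~4 illustrates the role of finiteness, and the conclusion
discusses related work.

\section{Preliminaries}

\subsection{Logic Programs}

Throughout, $P$ is a {\em program}, that is, a finite set of definite
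clauses. Queries are finite, possibly empty, sequences of atoms, and
$(Q,R)$ is the concatenation of $Q$ and $R$. We write $\rel(A)$ for the
predicate of an atom $A$.

The {\em LD-tree} $T(Q)$ has its root labelled by $Q$. In a node
labelled $(A,R)$ the atom $A$ is {\em selected}. Such a node has one
child for each clause of $P$ whose head, after renaming, unifies with
$A$. If $A'\leftarrow B_1,\ldots,B_n$ is the renamed clause and
$\theta=\mbox{\rm mgu}(A,A')$, this child is labelled
$(B_1,\ldots,B_n,R)\theta$. A node labelled by the empty query is a
{\em success leaf}. Its {\em computed answer} is the composition of the
mgu's on the path leading to it, restricted to the variables of $Q$. In
particular, the tree of the empty query is one success leaf, with the
identity as its answer.

We adopt the usual conventions on variables. Clauses are always renamed
with fresh variables, occurring in no other expression under discussion,
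and an mgu involves only variables of the atoms it unifies. The choice
of names and mgu's is immaterial: LD-derivations that start from variant
queries and apply the same clauses in the same order pass through
variant queries (see~\cite{LS} or~\cite[Chapter~3]{Apt}). This is what
allows one to speak of {\em the} LD-tree, and it is the only result on
resolution that the proof takes for granted.

Let $|Q|\in\mathbb{N}\cup\{\infty\}$ be the number of nodes of $T(Q)$.
The query $Q$ {\em LD-terminates} if $|Q|<\infty$.

\begin{definition}{\rm \cite{Apt}}
A predicate $p$ {\em refers to} $q$ if some clause of $P$ has $p$ in the
head and $q$ in the body. The reflexive and transitive closure of this
relation is called {\em depends on}. We write $p\simeq q$ if each of $p$
and $q$ depends on the other.
\end{definition}

\subsection{Quasi-orderings and orderings}

A reflexive and transitive relation $\geq$ is a {\em quasi-ordering}.
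Its strict part is given by: $s>t$ if $s\geq t$ and $t\not\geq s$. We
call $\geq$ {\em well-founded} if $>$ has no infinite descending chain.
In that case one may argue by induction along $>$.

\section{Order-acceptability with respect to a set}

We begin with the notions that occur in the theorem. From now on $S$ is
an arbitrary set of atomic queries.

\begin{definition}
The {\em call set} $\Call(P,S)$ consists of all variants of atoms that
are selected in some tree $T(Q)$ with $Q\in S$.
\end{definition}

Note that $S\subseteq\Call(P,S)$. It is convenient to have a name for
the pairs of atoms that order-acceptability compares.

\begin{definition}
\label{def:calls}
We write $A\leadsto B$ if $B=B_i\theta\sigma$, where
\begin{itemize}
\item $A'\leftarrow B_1,\ldots,B_n$ is a renamed clause of $P$ and
$1\leq i\leq n$,
\item $\theta=\mbox{\rm mgu}(A,A')$, and
\item $\sigma$ is a computed answer for $(B_1,\ldots,B_{i-1})\theta$.
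\end{itemize}
\end{definition}

\begin{definition}{\rm \cite{DS}}
$P$ is {\em order-acceptable with respect to $S$} if there is a
well-founded quasi-ordering $\geq$ on atoms such that $A>B$ whenever
$A\in\Call(P,S)$, $A\leadsto B$ and $\rel(A)\simeq\rel(B)$.
\end{definition}

The first lemma is the decomposition seen in Example~\ref{ex:intro}.

\begin{lemma}
\label{lem:tree}
For all queries $Q$ and $R$, the tree $T(Q,R)$ is obtained from $T(Q)$
as follows.
\begin{itemize}
\item Replace every label $G$ by $(G,R\tau)$, where $\tau$ is the
composition of the mgu's on the path to that node.
\item A success leaf of $T(Q)$ with computed answer $\sigma$ now has the
label $R\sigma$. Replace this leaf by the tree $T(R\sigma)$.
\end{itemize}
\end{lemma}
\begin{proof}
If $G$ is not empty, then $G$ and $(G,R\tau)$ have the same selected
atom. So the same clauses apply to them, with the same mgu's, and a step
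from $G$ to $G'$ with mgu $\theta$ corresponds to a step from
$(G,R\tau)$ to $(G',R\tau\theta)$. By induction on the depth, the two
trees therefore correspond down to the success leaves of $T(Q)$. At such
a leaf $R\tau=R\sigma$, because $\tau$ binds only variables of $Q$ and
fresh variables. The subtree at this node is $T(R\sigma)$ by definition.
$\hfill\Box$\end{proof}

The second lemma locates the tree of a call inside the tree of its
caller.

\begin{lemma}
\label{lem:call}
Let $A\in\Call(P,S)$.
\begin{enumerate}
\item[(a)] $|A|\leq|Q|$ for some $Q\in S$.
\item[(b)] If $A\leadsto B$, then $B\in\Call(P,S)$ and $|B|+1\leq|A|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tree}, a node in which an atom $C$ is selected is the
root of a copy of $T(C)$, and every atom selected in $T(C)$ is selected
in this copy.

A variant of $A$ is selected in $T(Q)$ for some $Q\in S$, so $T(Q)$
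contains a renamed copy of $T(A)$. This proves (a), and it shows that
all atoms selected in $T(A)$ belong to $\Call(P,S)$.

Now let $B=B_i\theta\sigma$ as in Definition~\ref{def:calls}. The root
of $T(A)$ has the child $(B_1,\ldots,B_n)\theta$. Split this query just
before $B_i\theta$. By Lemma~\ref{lem:tree}, its tree has a node
labelled $(B_i,\ldots,B_n)\theta\sigma$. Thus $B$ is selected in a node
of $T(A)$ other than the root. Hence $B\in\Call(P,S)$, and $T(A)$
contains a copy of $T(B)$ that misses the root.
$\hfill\Box$\end{proof}

\begin{theorem}{\rm (De Schreye and Serebrenik~\cite{DS})}
\label{thm:main}
Let $P$ be a finite definite program and $S$ a set of atomic queries.
Then $P$ is order-acceptable with respect to $S$ if and only if every
query in $S$ LD-terminates.
\end{theorem}
\begin{proof}
($\Rightarrow$) Let $\geq$ witness order-acceptability, and let $d(A)$
be the number of predicates on which $\rel(A)$ depends. If
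$A\leadsto B$, then $\rel(A)$ depends on everything on which $\rel(B)$
depends. It also depends on itself, so $d(A)>d(B)$ unless
$\rel(A)\simeq\rel(B)$. Hence, for $A\in\Call(P,S)$ and $A\leadsto B$,
\begin{equation}
\label{eq:lex}
d(A)>d(B),\qquad\mbox{or}\qquad d(A)=d(B)\;\mbox{ and }\;A>B.
\end{equation}

We show that $T(A)$ is finite for all $A\in\Call(P,S)$, and so for all
$A\in S$. We use induction on $d(A)$ and, for equal values of $d$,
induction along $>$. By (\ref{eq:lex}) and Lemma~\ref{lem:call}(b), we
may assume that $T(B)$ is finite whenever $A\leadsto B$.

Take a child $(B_1,\ldots,B_n)\theta$ of the root of $T(A)$, and put
$Q_i=(B_1,\ldots,B_i)\theta$. The tree $T(Q_0)$ has one node. By
Lemma~\ref{lem:tree}, $T(Q_i)$ is a copy of $T(Q_{i-1})$ in which each
success leaf is replaced by a tree $T(B_i\theta\sigma)$. These trees are
finite, since $A\leadsto B_i\theta\sigma$. So if $T(Q_{i-1})$ is finite,
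then so is $T(Q_i)$, and it follows that $T(Q_n)$ is finite. The root of
$T(A)$ has finitely many children, and therefore $T(A)$ is finite.

\smallskip
($\Leftarrow$) Define $A\geq B$ by $|A|\geq|B|$. This quasi-ordering is
well-founded, because $\mathbb{N}\cup\{\infty\}$ is well-ordered. Let
$A\in\Call(P,S)$ and $A\leadsto B$. Then $|A|$ is finite by
Lemma~\ref{lem:call}(a), so $|A|>|B|$ by Lemma~\ref{lem:call}(b). That
is, $A>B$.
$\hfill\Box$\end{proof}

The first half uses only that $>$ is well-founded on $\Call(P,S)$. The
second half yields a total quasi-ordering on all atoms, under which
variants are equivalent. The proof therefore applies whether orderings
are taken on atoms, on atoms modulo renaming, or on the call set alone,
as in~\cite{Meta}. Moreover, the ordering obtained does not depend on
$S$, and it decreases for non-recursive body atoms too.

\section{Further examples}

In the first half of the proof, it would not be enough to say that
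$T(A)$ is made of finite pieces. The number of pieces has to be finite
as well.

\begin{example}
\begin{eqnarray*}
&& r \leftarrow \mbox{\sl nat}(X), q(X).\\
&& \mbox{\sl nat}(0).\\
&& \mbox{\sl nat}(s(X)) \leftarrow \mbox{\sl nat}(X).
\end{eqnarray*}
Here $r\leadsto q(s^k(0))$ for every $k$, so a single body atom
contributes infinitely many pieces, each with one node. The cause is the
infinite tree of $\mbox{\sl nat}(X)$ to its left. This is why the proof
goes through the body from left to right: when $B_i$ is reached,
$T(Q_{i-1})$ is already known to have finitely many success leaves.
$\hfill\Box$\end{example}

The standard assumption that a program is finite was used twice, to make
$d(A)$ finite and to bound the number of children of a node. The theorem
is false without it.

\begin{example}
Take the clauses $p_k\leftarrow p_{k+1}$ for all $k\in\mathbb{N}$. No
body predicate is mutually recursive with its head, so
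order-acceptability with respect to $\{p_0\}$ holds vacuously. Yet
$T(p_0)$ is infinite.
$\hfill\Box$\end{example}

\section{Conclusion}

For finite definite programs and arbitrary sets of atomic queries, we
have derived the equivalence of order-acceptability and LD-termination
from the shape of the LD-tree of a conjunction. The proof
in~\cite{CW291} also relies on this shape, tacitly, when it identifies a
direct descendant with an atom $B_i\theta\sigma$ and when it continues
one derivation by another. So Lemma~\ref{lem:tree} is not an extra cost.
What has been removed is the rest: descendants, directed subsequences
and Verschaetse's lemma, the passage through K\"onig's lemma from finite
derivations to a finite tree, and the verification that a transitive
closure is a well-founded ordering. This comparison is with the proof to
which~\cite{DS} refers. We have not consulted the
theses~\cite{Serebrenik,Verschaetse}.

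The characterisation of termination for a set of queries by level
mappings goes back to De Schreye, Verschaetse and
Bruynooghe~\cite{DVB}. Extracting an infinite chain of calls from an
infinite derivation is also the basis of other frameworks, among them
binary unfoldings~\cite{CT}, query-mapping pairs
\cite[Theorem~2.1]{DLSS} and dependency triples~\cite{SGN}.

The earlier argument closest to our first half is the proof of Theorem~9
in~\cite{BCER}, a sufficient condition for termination of modular
programs. It proceeds by induction on the level of a bounded atom, and
it takes as evident both the reduction to instantiated body atoms and
the termination of the calls of a terminating query. For definite
programs, these two steps are supplied here by Lemmas~\ref{lem:tree}
and~\ref{lem:call}. The corresponding rule for termination of a
conjunction is part of St\"ark's logic for Prolog~\cite{Staerk}. That
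the dependency relation takes care of non-recursive calls is remarked
in~\cite{DS} itself. Our second half follows Apt and
Pedreschi~\cite{AP}, who assign to a ground atom the number of nodes of
its LD-tree in order to show that left terminating programs are
acceptable. Since order-acceptability compares the calls themselves, the
model and the ground instances in their argument are not needed here.

\end{document}
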